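\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\algoname}{\textsf{VISTA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Ghat}{\widehat{\mathbf{G}}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\acc}{\mathcal{A}}
\newcommand{\sigmin}{\sigma_{\min}^2}
\newcommand{\sigmax}{\sigma_{\max}^2}
\newcommand{\pmin}{p_{\min}}

\title{Loss Plus Log Learning Rate:\\ A Short Convergence Proof for \algoname}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \algoname\ algorithm of Akbari Nodehi, Moradi, Mohajer, and Maddah-Ali trains a model from gradients reported by workers, most of whom may be rational adversaries. Its authors show that, given an oracle for the gradient norm, it approaches stationarity at the rate $\mathcal{O}(\ln T/\sqrt{T})$. Their proof carries a random noise penalty through two operating regimes and then totals it along each sample path.

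We give a shorter proof under the same hypotheses. The loss, plus a fixed multiple of the logarithm of the learning rate, is unchanged by a rejected round and decreases in expectation on an accepted one. The resulting descent inequality has no error term, and the theorem follows by telescoping it. The only result we import is the descent lemma for smooth functions.
\end{abstract}

\section{Introduction}

Suppose that a data collector (DC) wants to minimize a loss $L$, and must obtain its gradients from workers that it cannot trust. If honest workers are outnumbered, no vote among the reports is reliable. The DC can instead pay only when all reports agree up to an announced threshold. An adversary who wants to be paid then has a reason to limit its noise.

Akbari Nodehi, Moradi, Mohajer, and Maddah-Ali~\cite{vista} turn this mechanism into an optimization algorithm, called \algoname. As the gradient shrinks, \algoname\ tightens the threshold. Only when the threshold can be tightened no further does it reduce the learning rate. The main theorem of~\cite{vista} states that this policy attains the usual nonconvex rate of stochastic gradient descent (SGD) with decaying steps.

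The SGD bound for a deterministic schedule does not apply directly. Rounds are rejected at random, and the learning rate $B_t$ may stay constant for long stretches, so that $\sum_{t\le T}B_t^2$ need not be bounded by a harmonic series. The proof in~\cite{vista} therefore identifies the rounds that incur a noise penalty, and evaluates the total penalty over this random set of rounds. We avoid this accounting by measuring progress differently.

\begin{tcolorbox}[colback=gray!15]
\textbf{Key Observation:} Whenever noise can raise the expected loss, \algoname\ lowers $\ln B_t$ by a proportional amount in the same round. For a suitable constant $\kappa$, the noise penalty therefore cancels from $L+\kappa\ln B_t$.
\end{tcolorbox}

This simplifies the analysis in two ways.

\textbf{1. Descent Without an Error Term:} One inequality, with no noise term, covers every accepted round. Rejections merely multiply it by the acceptance probability, which enters the proof in a single line.

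\textbf{2. No Series to Estimate:} Both $\ln T$ and $\sqrt T$ come from one lower bound on the learning rate. We need no reindexing over a random set of rounds, no harmonic series, no integral comparison, and no weighted average.

\textbf{Notation:} Boldface symbols are vectors in $\mathbb{R}^d$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb{I}\{\cdot\}$ is the indicator of an event.

\section{Problem Formulation}\label{sec:model}

We work in the model of~\cite{vista}. The loss $L:\mathbb{R}^d\to\mathbb{R}$ satisfies $L\ge L^*$ and is $\ell$-smooth, meaning that $\nabla L$ is $\ell$-Lipschitz. It need not be convex. For such functions, the descent lemma~\cite[Lemma~1.2.3]{nesterov} states that
\begin{equation}\label{eq:smooth}
L(\mathbf{w}+\mathbf{v})\le L(\mathbf{w})+\langle\nabla L(\mathbf{w}),\mathbf{v}\rangle+\tfrac{\ell}{2}\|\mathbf{v}\|^2
\qquad\text{for all }\mathbf{w},\mathbf{v}\in\mathbb{R}^d.
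\end{equation}

The DC starts from a deterministic point $\W_{-1}$. In round $t\ge0$, it announces $\W_{t-1}$ and a threshold $\eta_t\in[\eta_{\min},\eta_{\max}]$, and each worker reports a noisy copy of $\G_t\triangleq\nabla L(\W_{t-1})$. The \textbf{acceptance event} $\acc_t$ is that every two reports are within distance $\eta_t\Delta$, where $\Delta$ bounds the honest noise. On $\acc_t$, the reports are combined into an estimate $\Ghat_t$. We write $\hist_{t-1}$ for the history of all reports before round $t$.

The adversary's best response to a threshold $\eta$ determines an acceptance probability $p_\eta\ge\pmin>0$ and a mean squared error $\sigma_\eta^2$. The latter increases from $\sigmin$ at $\eta_{\min}$ to $\sigmax<\infty$ at $\eta_{\max}$. As in~\cite{vista}, these two curves are given and accepted estimates are unbiased. Thus the game affects the optimization only through
\begin{equation}\label{eq:model}
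\Pr(\acc_t\mid\hist_{t-1})=p_{\eta_t},\qquad
\E[\Ghat_t\mid\hist_{t-1},\acc_t]=\G_t,\qquad
\E\bigl[\|\Ghat_t-\G_t\|^2\mid\hist_{t-1},\acc_t\bigr]=\sigma_{\eta_t}^2 .
\end{equation}

\section{Main Results}

\algoname\ aims to keep the error $\sigma_{\eta_t}^2$ equal to $c\|\G_t\|^2$, for a hyperparameter $c>0$. A round is called \emph{saturated} if $\eta_t=\eta_{\min}$, and \emph{adaptive} otherwise. The learning rate is set by a counter $\tau_t$ of accepted saturated rounds. Algorithm~\ref{alg:vista} is the version covered by Theorem~1 of~\cite{vista}, in which an oracle supplies $\|\G_t\|$. Neither that theorem nor this paper concerns the variant that replaces the oracle by a moving average.

\begin{algorithm}[ht]
\caption{\algoname\ with a gradient-norm oracle~\cite{vista}}\label{alg:vista}
\begin{algorithmic}[1]
\Require $b_0>0$, $c>0$, $\W_{-1}$; set $\tau_{-1}\gets0$.
\For{$t=0,1,\dots$}
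  \State $\eta_t\gets$ the least $\eta\in[\eta_{\min},\eta_{\max}]$ with $\sigma_\eta^2=\min\{\sigmax,\max\{\sigmin,\,c\|\G_t\|^2\}\}$ \label{line:rule}
  \State $B_t\gets b_0/\sqrt{\tau_{t-1}+1}$, \quad $S_t\gets\mathbb{I}\{\eta_t=\eta_{\min}\}$
  \State Announce $(\W_{t-1},\eta_t)$ and collect the reports
  \If{$\acc_t$ occurs}
    \State $\W_t\gets\W_{t-1}-B_t\Ghat_t$, \quad $\tau_t\gets\tau_{t-1}+S_t$
  \Else
    \State $\W_t\gets\W_{t-1}$, \quad $\tau_t\gets\tau_{t-1}$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We state the theorem of~\cite{vista} in the explicit form that our proof produces.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:model}, run Algorithm~\ref{alg:vista} with $c>0$ and $0<b_0\le\frac{1}{\ell(1+c)}$. For every $T\ge1$,
\begin{equation}\label{eq:main}
\frac{1}{T+1}\sum_{t=0}^{T}\E\|\nabla L(\W_{t-1})\|^2
\le\frac{2\bigl(L(\W_{-1})-L^*+\ell b_0^2\sigmin\ln(T+2)\bigr)}{\pmin b_0\sqrt{T}} .
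\end{equation}
In particular, $\min_{0\le t\le T}\E\|\nabla L(\W_{t-1})\|^2=\mathcal{O}(\ln T/\sqrt T)$.
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. Its key step is that the potential
\begin{equation}\label{eq:potential}
\Phi_t\triangleq L(\W_{t-1})+\kappa\ln B_t,\qquad \kappa\triangleq2\ell b_0^2\sigmin,
\end{equation}
falls in expectation by at least $\frac{B_t}{2}\|\G_t\|^2$ on an accepted round. This is the familiar guarantee for \emph{noiseless} gradient descent. Over $T$ rounds, the learning rate shrinks by a factor of at most $\mathcal{O}(\sqrt T)$, so the potential has only $\mathcal{O}(\ln T)$ room to fall. Comparing these two facts gives the rate.

\begin{remark}
Appendix~\ref{app:variants} settles two side points, neither of which is used for Theorem~\ref{thm:main}. It allows an arbitrary initial threshold, as in the pseudocode of~\cite{vista}, and it recovers the exact constants found in the appendix of that paper.
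\end{remark}

\section{Related Works}

The single-round interaction between the DC and a rational adversary is known as the game of coding; see~\cite{goc} for an overview. It has been studied for vector-valued computations~\cite{vector}, unknown utilities~\cite{regret}, and computation-dependent noise~\cite{dependent}.

The closest work is~\cite{vista}, to which the model, the algorithm, and the theorem are due, and which contains the only earlier proof that we know. We keep its ingredients: the descent lemma, the variance control provided by the threshold rule, and the lower bound on $B_t$. That proof follows the standard analysis of nonconvex SGD~\cite{ghadimi,bottou} and tracks the loss alone. As a result, the acceptance probability must be bounded from below in the signal term but kept exact in the noise term. There it is converted back into an indicator, so that the penalties can be reindexed as a harmonic series of random length. With~\eqref{eq:potential}, no noise term is left on which to perform these steps. We claim no better rate: an averaged bound such as~\eqref{eq:main} can also be extracted from the estimates of~\cite{vista}.

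Our tools have well-known precedents. Learning rates driven by a random counter go back to Kesten~\cite{kesten}, and absorbing error terms into a supermartingale is the device of Robbins and Siegmund~\cite{rs}. Potentials that combine progress with the step size are used for stochastic line search by Paquette and Scheinberg~\cite{paquette} and, in logarithmic form, for evolution strategies by Akimoto, Auger, and Glasmachers~\cite{akimoto}. Inequality~\eqref{eq:rate} below is a one-step relative of the logarithmic sum bound in the analysis of AdaGrad~\cite[Lemma~3.2]{ward}. Our contribution is the observation that the particular potential~\eqref{eq:potential} handles the rejections and both regimes of \algoname\ at once.

\section{Conclusion}

When progress is measured by $L+\kappa\ln B_t$, an accepted round of \algoname\ satisfies, in expectation, the same descent inequality as an exact gradient step, and a rejected round changes nothing. The convergence theorem follows from this fact and the slow decay of the learning rate.

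\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The history $\hist_{t-1}$ determines $\W_{t-1}$, $\G_t$, $B_t$, $\eta_t$, and $S_t$. All expectations below are finite: $\nabla L$ grows at most linearly, so each $\W_t$ is square integrable by~\eqref{eq:model} and induction, and $L$ grows at most quadratically.

\textbf{One Round:} If $\eta_t>\eta_{\min}$, then by minimality the target in Line~\ref{line:rule} exceeds $\sigmin$, and so it is at most $c\|\G_t\|^2$. Since $\sigma^2_{\eta_{\min}}=\sigmin$, every round satisfies
\begin{equation}\label{eq:variance}
\sigma_{\eta_t}^2\le c\|\G_t\|^2+\sigmin S_t .
\end{equation}
On an accepted round, the loss therefore obeys
\begin{align}
\E[L(\W_t)\mid\hist_{t-1},\acc_t]-L(\W_{t-1})
&\overset{(a)}{\le}-B_t\|\G_t\|^2+\frac{\ell B_t^2}{2}\bigl(\|\G_t\|^2+\sigma_{\eta_t}^2\bigr)\nonumber\\
&\overset{(b)}{\le}-\frac{B_t}{2}\|\G_t\|^2+\frac{\ell\sigmin}{2}S_tB_t^2,\label{eq:loss}
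\end{align}
where $(a)$ uses~\eqref{eq:smooth} and~\eqref{eq:model}, and $(b)$ uses~\eqref{eq:variance} and $\ell(1+c)B_t\le1$. On the same round, $B_t^2/B_{t+1}^2=1+S_t/(\tau_{t-1}+1)=1+S_tB_t^2/b_0^2$. Because $\ln(1+x)\ge x/2$ for $0\le x\le1$, this gives
\begin{equation}\label{eq:rate}
\kappa\ln B_{t+1}-\kappa\ln B_t
=-\ell b_0^2\sigmin\ln\Bigl(1+\frac{S_tB_t^2}{b_0^2}\Bigr)
\le-\frac{\ell\sigmin}{2}S_tB_t^2 .
\end{equation}
Adding~\eqref{eq:loss} and~\eqref{eq:rate} cancels the noise term. A rejected round has $\Phi_{t+1}=\Phi_t$, and acceptance has conditional probability at least $\pmin$. Hence
\begin{equation}\label{eq:drift}
\E[\Phi_t-\Phi_{t+1}\mid\hist_{t-1}]\ge\frac{\pmin B_t}{2}\|\G_t\|^2 .
\end{equation}

\textbf{Telescoping:} Since $\tau_{t-1}\le t$, we have $B_t\ge b_0/\sqrt{T+2}$ for all $t\le T+1$. Take expectations in~\eqref{eq:drift}, sum over $t$, and use this bound on both sides:
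\[
\frac{\pmin b_0}{2\sqrt{T+2}}\sum_{t=0}^{T}\E\|\G_t\|^2
\le\E[\Phi_0-\Phi_{T+1}]
\le L(\W_{-1})-L^*+\kappa\ln\sqrt{T+2}.
\]
As $\sqrt{T+2}/(T+1)\le1/\sqrt T$, this proves~\eqref{eq:main}. The last claim follows because a minimum is at most an average. \qed

\section{Initialization and Constants}\label{app:variants}

\textbf{Initial Threshold:} The proof in~\cite{vista}, like Algorithm~\ref{alg:vista}, applies the threshold rule from round $0$. The pseudocode of~\cite{vista} instead holds the threshold at $(\eta_{\min}+\eta_{\max})/2$ until a round is accepted. To cover any such start, let $J_t$ indicate that no round before $t$ was accepted. The right side of~\eqref{eq:variance} gains the term $\sigmax J_t$, so that of~\eqref{eq:loss} gains at most $\frac12\ell b_0^2\sigmax J_t$. Add this last quantity to $\Phi_t$. It is unchanged on rejection and drops to zero on acceptance, so~\eqref{eq:drift} still holds. Thus~\eqref{eq:main} holds with $\frac12\ell b_0^2\sigmax$ added to $L(\W_{-1})-L^*$, and the rate is the same.

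\textbf{Constants:} For Algorithm~\ref{alg:vista}, replace $\kappa\ln B_t$ in~\eqref{eq:potential} by its discrete counterpart $-\frac{\kappa}{4}\sum_{k=1}^{\tau_{t-1}}\frac1k$. On an accepted round, this term changes by exactly the right side of~\eqref{eq:rate}, so~\eqref{eq:drift} again holds. Telescoping with $B_t\ge b_0/\sqrt{t+1}$ gives
\[
\frac{\pmin b_0}{2}\sum_{t=0}^T\frac{\E\|\G_t\|^2}{\sqrt{t+1}}
\le L(\W_{-1})-L^*+\frac{\kappa}{4}\bigl(1+\ln(T+1)\bigr).
\]
Since $\sum_{t=0}^T(t+1)^{-1/2}\ge2(\sqrt{T+2}-1)$, we obtain
\[
\min_{0\le t\le T}\E\|\G_t\|^2
\le\frac{2(L(\W_{-1})-L^*)+\ell b_0^2\sigmin(1+\ln(T+1))}{2\pmin b_0(\sqrt{T+2}-1)},
\]
which is the finite-time bound in Appendix~A of~\cite{vista}.

\end{document}
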